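# Learning Max-Margin Tree Predictors Is Hard Even with Nearly Full Treewidth

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree structured models are popular in structured prediction because they admit fast exact inference. Meshi et al. [2013] proved that it is NP-hard to decide whether some tree labels an entire training set correctly, when the number of states grows with the number $n$ of outputs. One might hope to escape this result by using binary labels, tolerating errors, or allowing a graph richer than a tree. We show that hardness survives all three relaxations at once. For every $\epsilon>0$, given binary data that a tree separates with a margin, it is NP-hard to find a pairwise model of treewidth below $(1-\epsilon)n$ that labels more than an $\epsilon$ fraction of the examples correctly. The treewidth bound is asymptotically optimal, since treewidth $n-\Omega(\sqrt n)$ and perfect accuracy are achievable in polynomial time. We also obtain a dichotomy: unless P = NP, the only subgraph-closed class in which such data can be fitted efficiently is the class of all graphs.

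## 1 Introduction

Tasks such as document tagging and gene annotation require predicting many dependent labels together. A standard solution scores each labeling by a sum of terms on the nodes and edges of a graph, and trains the weights with the max-margin ($M^3N$) criterion [Taskar et al., 2003]. The graph determines the cost of prediction. Dynamic programming takes linear time on a tree, and time exponential in the treewidth in general. When no graph is given, it is therefore natural to learn one of small treewidth.

Meshi et al. [2013] showed that this is NP-hard for trees. Their reduction uses $n+1$ states per variable, requires every example to be labeled correctly, and applies only when the learner must return a tree. They asked when the quality of an approximation can be guaranteed, and whether graphs of low treewidth or high girth can be learned instead.

We give strong worst-case answers to both questions. Our main theorem concerns binary labels and data that a tree separates with a margin. It is NP-hard to reach any constant accuracy on such data, even when the learner may use treewidth up to $(1-\epsilon)n$, or any graph that avoids a fixed clique. It follows that the max-margin objective cannot be approximated within an exponential factor by such models. A linear program achieves perfect accuracy with treewidth $n-\Omega(\sqrt n)$, so the leading term $n$ is optimal.

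The proof forces every weakly accurate model to contain almost all edges of a bounded-degree graph of our choice, unless a given hypergraph has a small vertex cover. A small cover lets the model keep only a matching from that graph. The reduction is deterministic.

## 2 Pairwise Max-margin Models

We work with the binary case of the score used by Meshi et al. [2013], in which the input acts as a bias term. For $x\in\mathbb R^n$ and $y\in\{0,1\}^n$, let

$$S(y;x,w)=\sum_{i<j}w_{ij}y_iy_j+\sum_i (w_i+x_i)y_i. \tag{1}$$

Arbitrary tables $\theta_{ij}(y_i,y_j)$ and $\theta_i(y_i)$ can be put in this form, up to an additive constant, without adding edges. We write $w_{ji}=w_{ij}$. The graph $G(w)$ of a model $w$ consists of the pairs with $w_{ij}\ne0$. Since tree edges may have zero weight, we call $w$ a *tree model* if $G(w)$ is a forest.

A training set is a list $\{(x^m,y^m)\}_{m=1}^M$, possibly with repetitions. With $\Delta$ denoting Hamming distance, the max-margin objective is

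$$\ell(w)=\frac\lambda2\|w\|^2+\frac1M\sum_m\Big(\max_y\big[S(y;x^m,w)+\Delta(y,y^m)\big]-S(y^m;x^m,w)\Big).$$

We use three notions of agreement with the data, each weaker than the one before.

- The model *separates* the training set if $S(y^m;x^m,w)\ge S(y;x^m,w)+\Delta(y,y^m)$ for all $m$ and $y$.
- It *fits* example $m$ if $y^m$ maximizes $S(\cdot\,;x^m,w)$. Ties count in the model's favor.
- Example $m$ is *stable* if changing one coordinate of $y^m$ cannot increase its score.

Stability can be checked in polynomial time on any graph. All fixed error parameters below are taken to be rational.

## 3 Weakly Learning $M^3N$ Trees is NP-hard

Our main result is the following gap theorem. As usual, $K_t$ is the complete graph on $t$ vertices.

**Theorem 3.1.** *For every $\epsilon\in(0,1)$ and integer $t\ge3$ there is an integer $W$ such that it is NP-hard to distinguish between the following cases, given a training set with $n$ binary labels and polynomially bounded integer inputs.*

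- ***Yes:*** *A tree model with weights in $\{0,\pm W\}$ separates the training set.*
- ***No:*** *If a model $w$, with arbitrary real weights, fits more than $\epsilon M$ examples, then $G(w)$ has treewidth at least $(1-\epsilon)n$ and contains $K_t$.*

In the No case no tree model fits all examples, so this implies the theorem of Meshi et al. [2013]. We derive it from a more general statement, in which the forced graph is ours to choose.

**Theorem 3.2.** *Fix $\delta\in(0,1)$ and an integer $r\ge1$. Fix also a procedure that, given $L$, produces in time polynomial in $L$ a graph with at least $L$ vertices and all degrees in $[1,r]$. There is an integer $W$ such that every language in NP has a deterministic polynomial-time reduction with the following properties.*

*The reduction outputs a graph $X$ produced by the procedure, with $\nu$ vertices and $\mu$ edges. It also outputs a training set with polynomially bounded integer inputs, whose $n\le(1+\delta)\nu$ labels include the vertices of $X$.*

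1. *For members of the language, a tree model with weights in $\{0,\pm W\}$ separates the training set.*
2. *For non-members, if more than $\delta M$ examples are stable under $w$, then $G(w)$ omits at most $\delta\mu$ edges of $X$.*

### 3.1 Forcing Large Treewidth

*Proof of Theorem 3.1 from Theorem 3.2.* Put $\alpha=\epsilon/8$. For every perfect square $\nu$ there is an explicit 8-regular multigraph on $\nu$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [Hoory et al., 2006, Section 8]. A constant power of it is $r_0$-regular, with nontrivial eigenvalues of absolute value at most $\alpha r_0/2$. By the expander mixing lemma, disjoint sets $V_1,V_2$ of size at least $\alpha\nu$ are joined by at least

$$\frac{r_0|V_1||V_2|}{\nu}-\frac{\alpha r_0}{2}\sqrt{|V_1||V_2|}\ \ge\ \frac{r_0\alpha^2\nu}{2}$$

edges. After loops and multiplicities are removed, at least $\alpha^2\nu/2$ of these remain.

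Take $\nu\ge\max\{t,1/\alpha\}$, and obtain $X$ by adding $\lfloor\nu/t\rfloor$ disjoint copies of $K_t$ on the same vertex set. Its degrees lie between 1 and $r=r_0+t$. Apply Theorem 3.2 to these graphs with $\delta=\alpha^2/(2rt)\le\epsilon/2$. Fitted examples are stable, so it suffices to prove:

$(\ast)$ *If $G(w)$ omits at most $\delta\mu$ edges of $X$, then it contains $K_t$ and has treewidth at least $(1-\epsilon)n$.*

Let $G'=G(w)\cap X$, on the vertex set of $X$. We have

$$\delta\mu\le\frac{\alpha^2\nu}{4t}<\min\{\alpha^2\nu/2,\ \lfloor\nu/t\rfloor\}.$$

Hence one copy of $K_t$ survives in $G'$, and any two disjoint sets of size at least $\alpha\nu$ are joined in $G'$.

The connected sets of $G'$ of size at least $\alpha\nu$ therefore pairwise intersect or are joined by an edge. For any such family, every tree decomposition has a bag $Z$ meeting all its members [Seymour and Thomas, 1993]. All components of $G'-Z$ then have fewer than $\alpha\nu$ vertices.

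Suppose that $G'-Z$ has at least $3\alpha\nu$ vertices. Collect components until their total size is in $[\alpha\nu,2\alpha\nu)$. No edge joins them to the remaining components, which contain more than $\alpha\nu$ vertices, a contradiction. Thus the treewidth is at least

$$(1-3\alpha)\nu-1\ \ge\ (1-\epsilon/2)\nu\ \ge\ (1-\epsilon)n.\qquad\square$$

### 3.2 Local Constraints

To prove Theorem 3.2 we first impose linear constraints on the weights, and then convert them into training examples. Let $\Gamma$ be a graph on the labels. A *local constraint* is an inequality

$$s\Big(\sum_{j\in U}w_{ij}-c\Big)\ge0, \tag{2}$$

where $s\in\{\pm1\}$, $c$ is an integer, and $U$ is a set of neighbors of $i$ in $\Gamma$. We call $i$ its *site*. A model *breaks* the constraint if the left side of Eq. (2) is less than $-4$.

**Lemma 3.3.** *Fix $\delta\in(0,1)$ and an integer $W\ge1$. Let $D$ be an integer with $D\ge64/\delta$ and $n\ge D^{18}$. Suppose we are given $\Gamma$ and a system of local constraints, such that each vertex has at most $D-2$ neighbors and is the site of at most $D-2$ constraints. In deterministic polynomial time we can construct a training set with these properties.*

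*(a) If $w$ satisfies all constraints, $G(w)\subseteq\Gamma$, all $w_i=0$ and all $|w_{ij}|\le W$, then $w$ separates the training set.*

*(b) If more than $\delta M$ examples are stable under an arbitrary model $w$, then fewer than $n/D$ vertices are sites of constraints broken by $w$.*

*The inputs are integers of magnitude at most $\max\{DW,\,1+\max|c|\}$.*

Part (b) allows the model to use edges outside $\Gamma$. The proof appears in App. A.

### 3.3 Forcing a Prescribed Graph

We use the following result of Dinur et al. [2005, Section 4], in its unweighted form, obtained by duplicating vertices. For every $d\ge3$ and $\xi>0$, given a hypergraph on $N$ vertices with nonempty hyperedges of size at most $d$, it is NP-hard to distinguish whether some vertex cover has size at most $(\frac1{d-1}+\xi)N$ or every vertex cover has size at least $(1-\xi)N$.

*Proof of Theorem 3.2.* Set $d=\lceil67r/\delta\rceil$ and $W=d^2$. Let $([N],\mathcal A)$ be such a hypergraph, and call its vertices *colors*. Taking disjoint copies, we may assume $N\ge d$. With $\xi$ small enough, the two cases become:

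- there is a cover of size exactly $k=\lfloor2N/d\rfloor$;
- every cover has size at least $(1-1/d)N$.

Put $\tau=(N+1)^{2r}$ and $D=|\mathcal A|+N^3\tau$, and generate $X$ with $\nu\ge D^{18}$. Note that $\nu/2\le\mu\le r\nu/2$. Define

$$H=\Big\lfloor\frac{\mu}{N^2\tau}\Big\rfloor\ge\frac{\mu}{2N^2\tau},\qquad \kappa=\Big\lfloor\frac{2k\mu}{N^2H}\Big\rfloor.$$

**Coloring the edges:** Greedily partition the edges of $X$ into at most $2r$ matchings, and process these one per stage. The *type* of an edge in the current matching is the set of colors assigned at earlier stages to edges sharing an endpoint with it. There are at most $\tau$ types. For each type, do the following.

1. Discard fewer than $NH$ edges of that type, so that the number remaining is divisible by $NH$. Discarded edges stay uncolored.
2. Split the remaining edges into *rows* of $N$ edges. Color each row bijectively with $[N]$.
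3. Distribute these rows equally among the $H$ *blocks* of the current stage.

Ignore empty blocks, and write $\chi(f)$ for the color of edge $f$. Each block $B$ is a matching that contains every color exactly $P_B=|B|/N$ times. The blocks of one stage contain equally many rows of each type. In particular,

$$|B|\le\mu/H\le2N^2\tau. \tag{3}$$

There are at most $2rH$ blocks, and at most $2r\tau NH\le2r\mu/N$ edges are discarded.

**The constraints:** Name the endpoints of each edge $f$ arbitrarily as $u_f$ and $v_f$. For each block $B$, add a new vertex $h_B$ and new vertices $z_{B,a}$ for $a\in[N]$. The graph $\Gamma$ consists of $X$, the edges $h_Bz_{B,a}$, and the edges $h_Bu_f$ for $f\in B$. The last of these are distinct because $B$ is a matching.

Within block $B$, abbreviate $p_a=-w_{h_Bz_{B,a}}$ and $q_f=w_{h_Bu_f}$. The constraints of $B$ are

$$\sum_{a\in A}p_a\ge W\quad(A\in\mathcal A),\qquad\qquad \sum_{a\in[N]}p_a\le Wk, \tag{4}$$

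$$q_f\le p_{\chi(f)}\quad(f\in B),\qquad\qquad \sum_{f\in B}q_f\ge Wk(P_B-\kappa), \tag{5}$$

$$q_f+w_{u_fv_f}\le0\quad(f\in B). \tag{6}$$

Informally, $p/W$ is a fractional cover, $q$ must nearly copy $p$ onto every row, and a positive $q_f$ requires the edge $f$.

Written in terms of $w$, all these constraints have the form of Eq. (2). The site is $h_B$ in Eqs. (4) and (5), and $u_f$ in Eq. (6). The vertex $h_B$ has $N+|B|$ neighbors and $|\mathcal A|+|B|+2$ constraints. A vertex of $X$ has at most $2r$ neighbors and at most $r$ constraints. By Eq. (3) and $N\ge67r/\delta$, Lemma 3.3 applies, and we output its training set.

All quantities are polynomially bounded in the size of the hypergraph. The number of new vertices is at most

$$2rH(N+1)\le 2r\mu/N^2\le r^2\nu/N^2\le\delta\nu.$$

**A small cover gives a tree:** Let $C$ be a cover of size $k$. Call a row *excluded* if its type meets $C$. Call an edge *active* if its color is in $C$ and its row is not excluded.

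The active edges form a matching. Indeed, two adjacent edges belong to different stages, and if the earlier one has its color in $C$, then the later one cannot be active.

At most $k\mu/N$ edges have a color in $C$, and each is adjacent to at most two edges of any one stage. The excluded rows of a stage therefore contain at most $2k\mu/N$ edges. Exclusion depends only on type, so these rows are distributed equally among the $H$ blocks. Each block $B$ thus has at most $\kappa$ excluded rows, and at least $k(P_B-\kappa)$ active edges.

In every block set $p_a=W$ for $a\in C$. For each active $f$ set $q_f=W$ and $w_{u_fv_f}=-W$. Set all other weights to zero. Eqs. (4)–(6) hold. The nonzero edges of block $B$ form a tree, consisting of leaves $z_{B,a}$ and paths $h_B,u_f,v_f$ attached to $h_B$. These trees are vertex-disjoint because the active edges form a matching. By Lemma 3.3(a), we have a separating tree model.

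**Without a small cover, almost all of $X$ is needed:** Suppose every cover has size at least $(1-1/d)N$, and more than $\delta M$ examples are stable under $w$. Call a block *spoiled* if $w$ breaks one of its constraints. Each vertex is the site of constraints from at most $r$ blocks, so Lemma 3.3(b) leaves at most $rn/D$ spoiled blocks. By Eq. (3) and $n\le2\nu\le4\mu$, they contain at most $8r\mu/N$ edges.

Now fix an unspoiled block $B$. Its constraints hold up to an additive error of 4. Call color $a$ *heavy* in $B$ if $p_a\ge W/(2d)$. Each hyperedge has $\sum_{a\in A}p_a\ge W-4\ge W/2$, so the heavy colors form a cover. Hence at most $|B|/d$ edges of $B$ have a color that is not heavy.

By Eq. (5), each of the numbers $p_{\chi(f)}+4-q_f$ is nonnegative. Their sum satisfies

$$\begin{aligned}\sum_{f\in B}\big(p_{\chi(f)}+4-q_f\big)&\le P_B(Wk+4)+4|B|-Wk(P_B-\kappa)+4\\&\le Wk\kappa+12|B|.\end{aligned}$$

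If $f$ is absent from $G(w)$, then $q_f\le4$ by Eq. (6). If its color is also heavy, it contributes at least $W/(2d)$ to this sum. The block therefore has at most $2dk\kappa+24|B|/d$ absent edges of heavy color. Over all unspoiled blocks, the number of such edges is at most

$$2rH\cdot2dk\cdot\frac{2k\mu}{N^2H}+\frac{24\mu}{d}\ \le\ \frac{(32r+24)\mu}{d},$$

where we used $k\le2N/d$.

Add the discarded edges, the edges of spoiled blocks, and the edges whose color is not heavy. Since $N\ge d$, the number of edges of $X$ absent from $G(w)$ is at most

$$\frac{(32r+24)+2r+8r+1}{d}\,\mu\ \le\ \frac{67r}{d}\,\mu\ \le\ \delta\mu.\qquad\square$$

## 4 The Limits of Efficient Learning

### 4.1 Consequences for Learning Algorithms

Fix $\epsilon$ and $t$. Call a model *restricted* if its graph has treewidth less than $(1-\epsilon)n$ or contains no $K_t$. This includes all planar, bipartite and high girth models when $t\ge5$.

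**Corollary 4.1.** *Unless P = NP, no polynomial-time algorithm performs either of the following tasks.*

*(i) Given a training set separated by a tree model, return a restricted model that fits more than an $\epsilon$ fraction of it.*

*(ii) Given a training set and $\lambda>0$, return a restricted model whose objective $\ell$ is at most $2^{n^c}$ times that of the best tree model, where $c$ is any fixed positive integer.*

*Proof.* We must avoid computing the treewidth or the predictions of the returned model. On the instances in the proof of Theorem 3.1, call $w$ a *witness* if more than $\delta M$ examples are stable and $G(w)$ omits more than $\delta\mu$ edges of $X$. This can be checked in polynomial time. By Theorem 3.2, non-members of the language have no witness. For members, $(\ast)$ shows that any output as in (i) is a witness. Running the algorithm for its time bound and checking its output thus decides the language.

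For (ii), take $\lambda=(1-\epsilon)/(2^{n^c}nW^2)$. In the Yes case the separating tree has zero hinge loss and squared norm at most $nW^2$. The returned model then has $\ell(w)\le(1-\epsilon)/2$. Every example it does not fit has hinge loss at least 1, so it fits more than an $\epsilon$ fraction and is again a witness. □

The same check applies to a randomized learner that receives independent samples, which we draw uniformly from the training set. Thus, unless RP = NP, no polynomial-time learner returns, with probability at least $2/3$, a restricted model of test accuracy above $\epsilon$ on every tree-separable distribution.

### 4.2 An Asymptotically Matching Algorithm

Meshi et al. [2013] observed that a separating tree remains feasible when inference is replaced by its linear programming (LP) relaxation. Combining this with a search for an independent set gives the following bound.

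**Proposition 4.2.** *Given a rational training set on $n\ge2$ labels that some tree model separates, a separating model of treewidth at most $n-\lfloor\sqrt{n/2}\rfloor$ can be found in polynomial time.*

*Proof.* Let $w^*$ be the unknown tree model. Choose a prime $Q\in[n/2,n]$, identify $Q$ labels with $\mathbb F_Q$, and put $g=\lfloor\sqrt Q\rfloor$. Consider the sets $I=\{\sigma_0+l\sigma_1:1\le l\le g\}$ with $\sigma_1\ne0$. For random $(\sigma_0,\sigma_1)$, any two of these elements form a uniform pair of distinct field elements, which is an edge of $G(w^*)$ with probability at most $2/Q$. The expected number of edges inside $I$ is at most $g(g-1)/Q<1$. Some $I$ therefore contains none.

For each $I$, seek $w$ with $w_{ij}=0$ for all $i,j\in I$ such that, for every $m$, the relaxed maximum of $S(y;x^m,w)+\Delta(y,y^m)$ is at most $S(y^m;x^m,w)$. The relaxation replaces $y_i$ by $\eta_i\in[0,1]$, and $y_iy_j$ by a variable $\eta_{ij}$ with

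$$\max\{0,\eta_i+\eta_j-1\}\le\eta_{ij}\le\min\{\eta_i,\eta_j\}.$$

Dualizing each maximum gives an LP of polynomial size, and each of its solutions separates the data. The relaxation is exact on forests [Wainwright and Jordan, 2008], so $w^*$ is feasible for some $I$. Finally, the bags $([n]\setminus I)\cup\{i\}$ for $i\in I$ give a tree decomposition of width $n-g$. □

**Corollary 4.3.** *Let $\mathcal G$ be a class of graphs closed under taking subgraphs. Consider the task of finding a model with graph in $\mathcal G$ for data that a tree model separates. If $\mathcal G$ contains all graphs, a separating model can be found in polynomial time. Otherwise, for every $\epsilon\in(0,1)$, no polynomial-time algorithm always fits more than an $\epsilon$ fraction of the examples, unless P = NP.*

*Proof.* The first case is Proposition 4.2. In the second, $\mathcal G$ omits some $K_t$, so none of its members contains $K_t$, and Corollary 4.1 applies. □

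## 5 Related Work

In the generative setting, Chow and Liu [1968] find a maximum likelihood tree efficiently, while Srebro [2001] shows NP-hardness from treewidth two onward. In the discriminative setting, Bradley and Guestrin [2010] study the limitations of spanning tree algorithms for conditional random fields. Marchand et al. [2014] show that a random collection of spanning trees retains much of the margin of a complete graph, but the union of those trees need not have small treewidth.

The closest result is Theorem 3.1 of Meshi et al. [2013], which reduces from the bounded-degree spanning tree problem. We know of no later strengthening of it. Their training sets pair one input with two different outputs, and so rely on ties. Our Yes instances have a full Hamming margin, while our No case still awards ties to the learner.

Several of our tools come from earlier work. Clamping labels with large biases, so that examples bound a weight from both sides, is due to Sontag et al. [2010] and is also used by Meshi et al. [2013]. Stability is the pseudo-max condition of Sontag et al. Covering problems are a standard source of hardness for sparse linear systems [Amaldi and Kann, 1998]. The split into large and small weights in App. A resembles arguments in the analysis of halfspaces [Diakonikolas et al., 2010]. The new ingredients are the block construction, which reduces any bounded-degree graph to a matching, and a realization lemma that withstands arbitrary extra edges and very low accuracy.

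Approximating the treewidth of a *given* graph is also hard [Bonnet, 2024]. That problem has no gap like ours, because forests are easy to recognize.

## 6 Conclusion

We showed that the existence of a separating tree does not make even a weakly accurate model of treewidth below $(1-\epsilon)n$ efficiently learnable, unless P = NP. Approximation guarantees for methods that learn such graphs must therefore rest on further assumptions about the data.

Several questions remain. Our accuracy measure counts whole label vectors, and we do not determine the best achievable per-label accuracy. We also leave open the variant in which the fixed bias is replaced by a learned linear function of the input. Finally, an efficient learner can always save $\Omega(\sqrt n)$ in treewidth and cannot always save $\epsilon n$. What is the true order of this saving?

## A Realizing the constraints

We now prove Lemma 3.3. Each example tests many constraints at distant sites. The difficulty is that a model can use edges outside $\Gamma$ to make one test influence another. We control this by giving all other vertices pseudorandom background labels. If a site has few large outside weights, the other tests rarely matter to it. If it has many, the background dominates and makes a test at that site fail.

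**Preliminaries:** Let $\Gamma[i]$ consist of $i$ and its neighbors, so $|\Gamma[i]|\le D$. Put $\zeta=\delta/16$. We use two known facts.

- If $g$ coefficients each have absolute value at least $\rho>0$, then their sum weighted by independent uniform bits lies in a given half-open interval of length $\rho$ with probability at most $\binom{g}{\lfloor g/2\rfloor}2^{-g}\le g^{-1/2}$ [Erdős, 1945].
- Every $O(\zeta^{-2}\log^2(1/\zeta))$-wise independent distribution on $\{0,1\}^n$ gives each halfspace its uniform probability, up to error $\zeta$ [Diakonikolas et al., 2010]. For constant $\zeta$, one can construct in polynomial time a list $\mathcal B$ of vectors whose uniform distribution has this independence [Alon et al., 1986].

At each site add the two *null constraints*, with $U=\emptyset$, $c=0$ and $s=\pm1$. Repeat them until each site has exactly $D$ constraints. Choose a prime $Q\in[nD,2nD]$, and index the $nD$ constraints by distinct elements of $\mathbb F_Q$. The other field elements are blank.

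**The training set:** A *seed* $(\sigma_0,\sigma_1)\in\mathbb F_Q^2$ makes the $K=D^3$ draws $\sigma_0+l\sigma_1$, for $1\le l\le K$. For a uniform seed, the draws are uniform and pairwise independent. A seed is *admissible* if the sets $\Gamma[i]$ at the sites of its nonblank draws are pairwise disjoint.

For each admissible seed and each *background* $b\in\mathcal B$, form one example as follows.

1. For each drawn constraint $(i,U,c,s)$, set $y_i=(1+s)/2$ and $x_i=s-c$. For each neighbor $j$ of $i$, set $y_j=1$ if $j\in U$ and $y_j=0$ otherwise.
2. Give every remaining vertex the label $y_j=b_j$.
3. For every vertex $j$ that is not a drawn site, set $x_j=DW(2y_j-1)$.

This takes polynomial time, and the inputs obey the stated bound.

Let $y^{\oplus i}$ denote $y$ with coordinate $i$ changed. At a drawn site, every model satisfies

$$S(y;x,w)-S(y^{\oplus i};x,w)=1+s\Big(\sum_{j\in U}w_{ij}-c+w_i+\sum_{j\notin\Gamma[i]}w_{ij}y_j\Big). \tag{7}$$

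We also need a bound on collisions between draws. Fix any vertex sets $L_i$ of size at most $D^{10}$, one for each $i$. Call a seed *crowded* if two different draws have sites $i$ and $i'$ such that $\Gamma[i']$ meets $\Gamma[i]\cup L_i$. Given the first draw, there are at most $D(D+D^{10})\le2D^{11}$ such vertices $i'$. Each is the site of the second draw with probability $D/Q\le1/n$. Therefore

$$\Pr[\text{crowded}]\le K^2\cdot 2D^{11}/n\le2/D. \tag{8}$$

Every inadmissible seed is crowded, so at least half of the seeds are admissible.

**Proof of (a):** Start from any labeling, and correct its wrong coordinates one at a time. First correct the vertices that are not drawn sites. Each correction gains at least $DW-(D-2)W\ge1$. Then correct the drawn sites. Their neighbors are not drawn sites and are now correct, so by Eqs. (7) and (2) each correction again gains at least 1. The total gain is at least the Hamming distance.

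**Proof of (b):** Fix an arbitrary $w$, and call a vertex *bad* if it is the site of a broken constraint. Assume that there are at least $n/D$ bad vertices. We show that at most a $\delta$ fraction of the examples are stable.

Let $\rho_i$ be the $D^{10}$-th largest of the values $|w_{ij}|$ with $j\notin\Gamma[i]$. Define

$$L_i=\{j\notin\Gamma[i]:|w_{ij}|>\rho_i\},\qquad F_i(b)=w_i+\sum_{j\notin\Gamma[i]}w_{ij}b_j.$$

Then $|L_i|<D^{10}$. Say that $b$ *exposes* the constraint $(i,U,c,s)$ if

$$1+s\Big(\sum_{j\in U}w_{ij}-c+F_i(b)\Big)+D^4\rho_i<0. \tag{9}$$

Suppose that a seed is not crowded for these sets $L_i$, and draws an exposed constraint with site $i$. Outside $\Gamma[i]$, the labeling differs from $b$ in at most $KD=D^4$ coordinates, none of which is in $L_i$. The right side of Eq. (7) is then at most the left side of Eq. (9). Hence the example is not stable.

We next show that, for every bad vertex $i$,

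$$\Pr_{b\in\mathcal B}[\,b\text{ exposes no constraint at }i\,]\le 5/D+2\zeta. \tag{10}$$

If neither null constraint at $i$ is exposed, then $|F_i(b)|\le1+D^4\rho_i$. There are two cases.

- Suppose $D^4\rho_i\le1$. Then $|F_i(b)|\le2$. For the broken constraint at $i$, the left side of Eq. (9) is less than $1-4+2+1=0$. That constraint is exposed, so the probability in Eq. (10) is zero.
- Suppose $D^4\rho_i>1$. Then $|F_i(b)|\le2D^4\rho_i$. This range is covered by $4D^4+1$ half-open intervals of length $\rho_i$. The function $F_i$ has $D^{10}$ coefficients of magnitude at least $\rho_i$. Conditioning on the other bits, the first fact bounds the uniform probability of the range by $(4D^4+1)/D^5\le5/D$. The event is the difference of two nested halfspaces, so passing to $\mathcal B$ adds at most $2\zeta$.

This proves Eq. (10). By Markov's inequality, for all but a $10/D+4\zeta$ fraction of the backgrounds, at least half of the bad vertices have an exposed constraint. Fix such a background. Each draw selects an exposed constraint with probability at least

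$$\frac{n}{2DQ}\ge\frac1{4D^2}.$$

By pairwise independence and Chebyshev's inequality, the probability that no draw does so is at most $4D^2/K=4/D$.

Together with Eq. (8), this shows that a uniform seed and background yield an admissible seed and a stable example with probability at most $16/D+4\zeta$. At least half of the seeds are admissible, so the fraction of stable examples is at most

$$32/D+8\zeta\le\delta.\qquad\square$$

## References

N. Alon, L. Babai, and A. Itai. A fast and simple randomized parallel algorithm for the maximal independent set problem. *Journal of Algorithms*, 7(4), 1986.

E. Amaldi and V. Kann. On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems. *Theoretical Computer Science*, 209, 1998.

É. Bonnet. Treewidth inapproximability and tight ETH lower bound. arXiv:2406.11628, 2024.

J. K. Bradley and C. Guestrin. Learning tree conditional random fields. In *ICML*, 2010.

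C. K. Chow and C. N. Liu. Approximating discrete probability distributions with dependence trees. *IEEE Transactions on Information Theory*, 14(3), 1968.

I. Diakonikolas, P. Gopalan, R. Jaiswal, R. A. Servedio, and E. Viola. Bounded independence fools halfspaces. *SIAM Journal on Computing*, 39(8), 2010.

I. Dinur, V. Guruswami, S. Khot, and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM Journal on Computing*, 34(5), 2005. Section numbering follows arXiv:cs/0304026.

P. Erdős. On a lemma of Littlewood and Offord. *Bulletin of the AMS*, 51, 1945.

S. Hoory, N. Linial, and A. Wigderson. Expander graphs and their applications. *Bulletin of the AMS*, 43(4), 2006.

M. Marchand, H. Su, E. Morvant, J. Rousu, and J. Shawe-Taylor. Multilabel structured output learning with random spanning trees of max-margin Markov networks. In *NIPS*, 2014.

O. Meshi, E. Eban, G. Elidan, and A. Globerson. Learning max-margin tree predictors. In *UAI*, 2013. arXiv:1309.6847.

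P. D. Seymour and R. Thomas. Graph searching and a min-max theorem for tree-width. *Journal of Combinatorial Theory, Series B*, 58(1), 1993.

D. Sontag, O. Meshi, T. Jaakkola, and A. Globerson. More data means less inference: A pseudo-max approach to structured learning. In *NIPS*, 2010.

N. Srebro. Maximum likelihood bounded tree-width Markov networks. In *UAI*, 2001.

B. Taskar, C. Guestrin, and D. Koller. Max-margin Markov networks. In *NIPS*, 2003.

M. J. Wainwright and M. I. Jordan. Graphical models, exponential families, and variational inference. *Foundations and Trends in Machine Learning*, 1(1–2), 2008.
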